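# Piecewise Convex Moment Optimization via Exact Semi-Definite Programs with Blocks of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jeyakumar and Li proved that a moment problem with piecewise SOS-convex data of even degree $d$ in $m$ variables has an exact Semi-Definite Program (SDP) reformulation, with Gram matrices of size $\binom{m+d/2}{d/2}$. We show that ordinary convexity suffices, and that the polynomial data can always be represented by blocks of size at most $C\log d$, where $C$ is an absolute constant. The number of blocks per polynomial is bounded in terms of $m$ and $d$, although the bound is not explicit. The primal reformulation needs neither compactness nor a constraint qualification, and each of its minimizers gives an optimal measure. The logarithmic bound comes from an exact decomposition of non-negative exponential sums into non-negative sums with few terms.

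## 1 Introduction

This paper concerns the moment problem

$$\inf_{\mu\in\mathcal P_\Omega}\big\{\mathbb E_\mu[g(\omega)]\ :\ \mathbb E_\mu[h_j(\omega)]\le\gamma_j,\ j=1,\dots,J\big\},\qquad g=\min_{k\le r}\max_{\ell\le L}g^k_\ell .\tag{P}$$

Here $g^k_\ell$ and $h_j$ are convex polynomials on $\mathbb R^m$ of degree at most an even number $d\ge2$, and $\Omega$ is a projected spectrahedron. The set $\mathcal P_\Omega$ consists of the probability measures on $\Omega$ under which $\omega$, $g$ and all $h_j$ are integrable.

Huang, Jeyakumar and Li [9] reformulated (P) as one SDP when the polynomials are SOS-convex, $\Omega$ is compact with a strictly feasible description, and an interior point condition holds. They recovered an optimal measure under further duality and sign conditions. Their program uses the cone of sums of squares (SOS), which has no description by blocks smaller than $\binom{m+d/2}{d/2}$ [2]. It also leaves out the convex polynomials that are not SOS-convex [1].

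Other exact representations need extra structure. Helton and Nie [8] assume SOS-convexity or positive curvature. Scheiderer obtains blocks of size two for closed convex semi-algebraic sets in the plane [10], and for compact ones with Nash-smooth, positively curved boundary [11]. Second-order cone programs are also exact for first-order SDSOS-convex data [4, 13]. For general piecewise polynomial losses, a convergent hierarchy of SDPs is available [5]. The difficulty with an arbitrary convex polynomial is that its Hessian can degenerate.

**Our contributions.**

1. For every convex polynomial $f$ of degree at most $d$, the function $f(x)-f(y)-\nabla f(y)^\top(x-y)$ is a sum of squares of functions of rank at most $C\log d$. Hence the epigraph of $f$ has a description by blocks of that size (Theorem 2.6).
2. Problem (P) has an exact SDP reformulation with such blocks, and an optimal measure can be read from every minimizer (Theorem 3.1). The block size improves on [9] even for SOS-convex data.

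The proof has two parts. Using Scheiderer's tensor evaluation [10], we reduce the question to univariate sums with at most $d/2+2$ terms. Counting these terms would give a bound linear in $d$. We then bound their coefficients by a divisibility argument and split the sums into non-negative pieces with only $C\log d$ terms.

Section 2 establishes the representation, Section 3 treats (P), Section 4 gives applications and Section 5 concludes. The appendices contain the reduction to univariate sums.

## 2 Low-Rank Sums of Squares for Convex Polynomials

Write $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$. A function of $(x,y)$ has *rank at most $\kappa$* if it equals $a(x)^\top b(y)$ for some maps $a,b$ into $\mathbb R^\kappa$. A set has *block size at most $\kappa$* if it is a projection of the solution set of finitely many linear matrix inequalities of size at most $\kappa$.

**Definition 2.1 (Model).** Let $d_1,\dots,d_n\in[2,d]$ be even integers, $w_i=1/d_i$ and $W=\operatorname{diag}(w_i)$. A *model* is a convex polynomial $q$ on $\mathbb R^n$, positive away from $0$, with $q(\lambda^Wx)=\lambda q(x)$ for all $\lambda>0$. The *weight* of $x^\alpha$ is $w^\top\alpha$.

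A model has degree at most $d$ and compact sublevel sets, so it is strictly convex. Differentiating $\nabla q(x)^\top Wx=q(x)$ gives $\nabla^2q(x)Wx=(I-W)\nabla q(x)$, which is non-zero for $x\ne0$. Since the Hessian is positive semi-definite,

$$(Wx)^\top\nabla^2q(x)\,Wx>0\qquad(x\neq0).\tag{2.1}$$

**Proposition 2.2** (Averkov and Scheiderer [3, Theorem 3.9(b)]). *A univariate polynomial with at most $2\kappa$ terms that is non-negative on $\mathbb R_+$ is a sum of terms $t^iu(t)^2$ with $\deg u<\kappa$.*

An *exponential sum* is a finite sum $\Phi(s)=\sum c_ae^{as}$ with real coefficients and rational exponents. Put $\|\Phi\|=\sum|c_a|$. The next lemma is the source of the logarithmic bound. It allows $\Phi$ to have real zeros and any number of terms.

**Lemma 2.3 (Sparse decomposition).** *Let $\Lambda\ge1$ be an integer. Let $\Phi\ge0$ be an exponential sum with exponents in $\{0,1\}\cup[e^{-\Lambda},\frac12]$ such that*

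$$\|\Phi\|\le e^\Lambda,\qquad \Phi(s)\ge e^{-\Lambda}(1+e^s)\quad\text{for real }|s|\ge\Lambda .$$

*Then $\Phi$ is a finite sum of non-negative exponential sums with at most $C\Lambda$ terms each.*

*Proof.* The letter $C$ denotes absolute constants that may change from line to line. Let $\Delta=\{s\in\mathbb C:|s|\le5\Lambda\}$.

**[A sparse reserve].** Let $s_1,\dots,s_n$ be the complex zeros of $\Phi$ in $|s|<4\Lambda$, with multiplicity. Since $\Phi(\Lambda)\ge1$ and $|\Phi(s)|\le e^{\Lambda+|s|}$, Jensen's formula gives $n\le18\Lambda$.

Put $z(s)=A(e^{s/(A\Lambda)}-1)$. Here $A\ge36$ is an absolute integer, so large that $|z-s/\Lambda|\le\frac14$ and $|\Lambda z'-1|\le\frac12$ on $\Delta$. In particular, $z$ is injective on $\Delta$. Define

$$\Pi(s)=\prod_{j=1}^n\big(z(s)-z(s_j)\big),\qquad \Theta(s)=\Pi(s)\big(1+e^{(1-n/(A\Lambda))s}\big).$$

Real zeros of $\Phi$ have even multiplicity, and the others occur in conjugate pairs. Hence $\Theta\ge\Pi\ge0$ on $\mathbb R$.

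On $\partial\Delta$ we have $|\Pi|\ge2^{-n}$, so $|\Phi/\Pi|\le e^{C\Lambda}$ on $\Delta$. This quotient has no zeros in $|s|<4\Lambda$ and is at least $e^{-C\Lambda}$ at $s=\Lambda$. Harnack's inequality therefore gives $\Phi\ge e^{-C\Lambda}\Pi$ on $[-\Lambda,\Lambda]$. Moreover, for real $s$,

$$\Theta(s)\le e^{C\Lambda}(1+e^s),\qquad \Theta(s)\ge e^{-C\Lambda}(1+e^s)\ \text{ if }|s|\ge\Lambda .\tag{2.2}$$

For $\Lambda\le|s|\le5\Lambda$, the lower bound follows from $\Pi\ge e^{-C\Lambda}\Phi$. For $|s|\ge5\Lambda$, it follows from $|z(s)-z(s_j)|\ge C^{-1}\max(1,e^{s/(A\Lambda)})$.

Thus $\Psi=\Phi-c\Theta\ge0$ for some $c=e^{-C\Lambda}$. The sum $\Psi$ vanishes at all $s_j$, with multiplicity, and $\|\Psi\|\le e^{C\Lambda}$. Its non-zero exponents lie in $[e^{-C\Lambda},1]$, and at most $C\Lambda$ of them exceed $\frac12$.

**[Separating the scales].** Let $p\ge\Lambda$ be an integer, to be fixed at the end. No constant $C$ will depend on $p$. The polynomial

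$$S(y)=\sum_{i=p}^{2p}\binom{2p}{i}y^i(1-y)^{2p-i}$$

increases from $0$ to $1$ on $[0,1]$. Its monomials have degrees in $[p,2p]$, and the absolute values of its coefficients sum to at most $9^p$. Also,

$$|1-S(y)|\le4^p|1-y|^p\max(1,|y|,|1-y|)^p .$$

Let $\alpha_j=2^{-j}/16$ and $S_j(s)=S(e^{\alpha_js/p})$. Let $\Psi_j$ be the part of $\Psi$ with exponents at most $4\alpha_j$, and put $H_j=(1-S_j)\Psi_j$. For $s\le0$ and $a\ge4\alpha_j$,

$$0\le(1-S_j(s))e^{as}\le(4\alpha_j|s|/p)^pe^{-a|s|}\le2^{-p}.$$

For complex $s$ we have $|H_j|\le\|\Psi\|(4\alpha_j|s|/p)^pe^{6\alpha_j|s|}$ and $(4\alpha_j|s|/p)^p\le2^{-p}e^{8\alpha_j|s|}$. Consequently,

$$|H_j-(1-S_j)\Psi|\le2^{-p}\|\Psi\|\ \ (s\le0),\qquad |H_j|\le2^{-p}\|\Psi\|e^{|s|}\ \ (s\in\mathbb C).\tag{2.3}$$

Choose $j_*\le C\Lambda$ with $\Psi_{j_*}$ constant, and write

$$\Psi=(\Psi-H_0)+\sum_{j=1}^{j_*}(H_{j-1}-H_j)+H_{j_*}.\tag{2.4}$$

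Up to the errors in (2.3), every summand is non-negative. Indeed, on $s\le0$ the summands approximate $S_0\Psi$, $(S_j-S_{j-1})\Psi$ and $(1-S_{j_*})\Psi$. On $s\ge0$ they approximate $\Psi$, $0$ and $0$.

Each summand has norm at most $3\cdot9^p\|\Psi\|$. The first has exponents in $[\frac1{16},1]$, with at most $C\Lambda$ of them above $\frac12$. The $j$-th middle summand has exponents in $[\alpha_j,12\alpha_j]$. The last has at most $p+2$ terms.

**[Removing exponents].** For each summand except the last, cover its exponents in $(0,\frac12]$ by at most $C$ intervals $[\beta,\beta']\subset(0,\frac12]$ with $0<\beta'-\beta\le\beta/18$. Fix $p$ rational nodes in each interval. Replace $e^{as}$ by its Lagrange interpolant, in the variable $a$, at these nodes.

The error for one exponent has at most $p+1$ terms. Its modulus is at most

$$18^{-p}\,\frac{(\beta|s|)^p}{p!}\max_{\beta\le a\le\beta'}|e^{as}|,$$

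which is bounded by $18^{-p}$ for $s\le0$ and by $18^{-p}e^{|s|}$ on $\mathbb C$. Keep each error as a separate summand. Then (2.4) becomes $\Psi=\sum_{i\ge0}u_i$, where every $u_i$ has at most $Cp$ terms and

$$u_i\ge-\varepsilon_i(1+e^s)\text{ on }\mathbb R\ \ (i\ge0),\qquad |u_i|\le\varepsilon_i\text{ on }\Delta\ \ (i\ge1),$$

with $\varepsilon:=\sum_i\varepsilon_i\le2^{-p}e^{C\Lambda}$.

**[Restoring the zeros].** Let $Iu$ be the polynomial in $z(s)$ of degree less than $n$ that interpolates $u$ at $s_1,\dots,s_n$, with multiplicity. It has real coefficients when $u$ does. Hermite's formula reads

$$Iu(s)=\frac1{2\pi i}\int_{\partial\Delta}\frac{\Pi(t)-\Pi(s)}{z(t)-z(s)}\,\frac{u(t)z'(t)}{\Pi(t)}\,dt .$$

Inside $\Delta$, the same integral with numerator $\Pi(s)$ in place of $\Pi(t)-\Pi(s)$ equals $u-Iu$. For $i\ge1$ it follows that

$$|Iu_i|\le\varepsilon_ie^{C\Lambda}(1+e^s)\text{ on }\mathbb R,\qquad |u_i-Iu_i|\le\varepsilon_ie^{C\Lambda}\Pi\text{ on }[-\Lambda,\Lambda].$$

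By (2.2), $u_i-Iu_i\ge-\varepsilon_ie^{C\Lambda}\Theta$ on all of $\mathbb R$. Since $I\Psi=0$,

$$u_0-Iu_0=\Psi-\sum_{i\ge1}(u_i-Iu_i)=u_0+\sum_{i\ge1}Iu_i .$$

Using the first expression on $[-\Lambda,\Lambda]$ and the second elsewhere gives $u_0-Iu_0\ge-\varepsilon e^{C\Lambda}\Theta$.

Finally, $\Phi=c\Theta+\sum_i(u_i-Iu_i)$. Take $p$ to be a large absolute multiple of $\Lambda$. Then $c\Theta$ can be shared among the summands so that all become non-negative. Each has at most $C\Lambda$ terms. ∎

**Proposition 2.4 (Certificates along orbits).** *There is an integer $\kappa=\kappa(d)$ with $4\le\kappa\le C\log d$ and the following property. Let $q$ be a model and $q(\xi)=q(\eta)=1$. Put $\chi(\lambda)=(\sqrt\lambda-1)^2$ if $\xi=\eta$, and $\chi(\lambda)=1+\lambda$ otherwise. Then, for some $c>0$,*

$$D_q(\lambda^W\xi,\eta)-c\chi(\lambda)$$

*is a sum of squares of linear combinations of at most $\kappa$ rational powers of $\lambda$.*

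*Proof.* Write

$$\Phi(\lambda)=D_q(\lambda^W\xi,\eta)=\lambda+c_0-\sum_{e=2}^dc_e\lambda^{1/e},\qquad c_e=\sum_{d_i=e}\xi_i\partial_iq(\eta),$$

where $c_0=D_q(0,\eta)=\nabla q(\eta)^\top\eta-1$.

**[Size of the coefficients].** Let $q(x)\le1$. On the segment from $\eta$ to $x$ we have $0\le q\le1$, so Markov's inequality gives $|\nabla q(\eta)^\top(x-\eta)|\le d^2$. This also applies to $x=0$. Hence $c_0\le d^2$ and $|\nabla q(\eta)^\top x|\le2d^2$.

For a positive integer $e$, let $P_e$ be the projection onto the coordinates with $d_i\mid e$. No monomial of $q$ has degree exactly one in the other coordinates, because $1/d_i+j/e=1$ with $j\in\mathbb Z$ forces $d_i\mid e$. The derivatives of $q$ in those coordinates therefore vanish at $P_e\xi$. By convexity, $q(P_e\xi)\le q(\xi)=1$.

It follows that $|\sum_{e'\mid e}c_{e'}|\le2d^2$, where $c_1=0$. Möbius inversion gives $|c_e|\le2d^3$.

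**[Behaviour at the ends].** For $\lambda\ge1$ we obtain $\Phi(\lambda)\ge\lambda-2d^4\sqrt\lambda$.

The polynomial $t\mapsto D_q(t\eta,\eta)$ takes values in $[0,c_0]$ on $[0,1]$ and has derivative $-(1+c_0)$ at $0$. Markov's inequality gives $c_0\ge d^{-2}$.

Put $x=\lambda^W\xi$ and $t_1=1+d^{-2}$. Since $0\le q(tx)\le\lambda$ for $0\le t\le1$, Chebyshev's growth bound gives $q(t_1x)\le8\lambda$. From $D_q(t_1x,\eta)\ge0$ we get $\nabla q(\eta)^\top x\le(c_0+8\lambda)/t_1$. Thus

$$\Phi(\lambda)\ge\frac1{d^2(d^2+1)}-8\lambda .$$

**[Conclusion].** If $\xi\ne\eta$, strict convexity gives $\Phi>0$. If $\xi=\eta$, the only zero of $\Phi$ is $\lambda=1$, and it is exactly double by (2.1). So $\Phi-c\chi\ge0$ for all sufficiently small $c>0$.

With $\lambda=e^s$ and $c$ small, this function satisfies Lemma 2.3 for some $\Lambda\le C\log d$. Apply Proposition 2.2 to each resulting summand, viewed as a polynomial in a root of $\lambda$. ∎

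We fix $\kappa=\kappa(d)$ from now on. The appendices deduce the following from Proposition 2.4.

**Proposition 2.5 (Tensor certificate).** *Let $\mathbb R\subsetneq\mathbb K_0\subseteq\mathbb K$ be real closed fields. Let $f$ be a convex polynomial over $\mathbb K_0$ of degree at most $d$, and let $x,y\in[-1,1]^m\subset\mathbb K^m$. Then $D_f(x\otimes1,1\otimes y)$ is a sum of squares of tensors of rank at most $\kappa$ in $\mathbb K\otimes_{\mathbb K_0}\mathbb K$.*

**Theorem 2.6 (Representation of convex polynomials).** *There is a number $N=N(m,d)$ such that every convex polynomial $f$ on $\mathbb R^m$ of degree at most $d$ satisfies*

$$D_f(x,y)=\sum_{\nu=1}^N\big(a_\nu(x)^\top b_\nu(y)\big)^2\qquad(x,y\in\mathbb R^m)\tag{2.5}$$

*for some maps $a_\nu,b_\nu:\mathbb R^m\to\mathbb R^{\kappa}$. The epigraph of $f$ has a description by linear constraints and $N$ blocks of size $\kappa\le C\log d$.*

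*Proof.* The first step adapts the compactness argument of [10]. The last step is the passage from factorizations to lifts in [6].

**[From tensors to functions].** Let $f$ be defined over $\mathbb K_0$. An identity from Proposition 2.5 has the form $\sum_lP_l(x,a)\otimes P'_l(y,b)=0$. Here $a,b$ list the factors in the squares, and $P,P'$ are polynomial maps over $\mathbb K_0$. The identity says that $P(x,a)\in Z\otimes\mathbb K$ and $P'(y,b)\in Z^\perp\otimes\mathbb K$ for some $\mathbb K_0$-subspace $Z$.

Consider the semi-algebraic sets $X=\{x:\exists a,\ P(x,a)\in Z\}$ and $Y=\{y:\exists b,\ P'(y,b)\in Z^\perp\}$. Semi-algebraic choice gives an identity (2.5) on $X\times Y$.

Finitely many such rectangles cover $[-1,1]^{2m}\subset\mathbb K_0^{2m}$. Otherwise an ultrafilter on this cube would contain all their complements. Proposition 2.5, applied to the class of the identity map in the corresponding ultrapower, would then produce a rectangle belonging to the ultrafilter.

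Refine the cover to disjoint rectangles and multiply by indicator functions. This gives (2.5) on the cube, with finitely many semi-algebraic maps.

**[Uniformity].** Suppose real convex polynomials $f_j$, with fixed $m$ and $d$, needed more than $j$ squares on the cube. Apply the first step to their class in a non-principal ultrapower $\mathbb K_0$ of $\mathbb R$. By Łoś's theorem, the resulting semi-algebraic identity descends to infinitely many $f_j$ with a fixed number of squares. This is a contradiction.

By rescaling, one number $N$ works on every cube. The functions being squared are bounded by $\sqrt{D_f}$, so a subnet converges pointwise as the cubes exhaust the space. Pointwise limits preserve rank at most $\kappa$, since this condition is the vanishing of minors. This proves (2.5).

**[The lift].** We claim that $f(v)\le t$ if and only if there are $u\ge0$ and $A_\nu\in\mathbb S^\kappa_+$ with

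$$t-f(y)-\nabla f(y)^\top(v-y)=u+\sum_\nu b_\nu(y)^\top A_\nu b_\nu(y)\quad\text{for all }y .$$

For necessity, take $u=t-f(v)$ and $A_\nu=a_\nu(v)a_\nu(v)^\top$. For sufficiency, take $y=v$. These are affine equations in finitely many unknowns, so finitely many of them suffice. ∎

## 3 Piecewise Convex Moment Problems

Let $\Omega\ne\emptyset$ be the intersection of a set of block size at most $\nu$ with finitely many sublevel sets of convex polynomials of degree at most $d$. Write $h=(h_1,\dots,h_J)$ and define

$$\mathcal C_k=\{(v,z,u):v\in\Omega,\ g^k_\ell(v)\le z\text{ for all }\ell,\ h(v)\le u\},$$

$$\mathcal K_k=\{(t,ty):t>0,\ y\in\mathcal C_k\}\cup\{0\}.$$

We associate two conic programs with (P):

$$\inf\Big\{\sum_kz^k:\ (t_k,v^k,z^k,u^k)\in\mathcal K_k\text{ for all }k,\ \sum_kt_k=1,\ \sum_ku^k\le\gamma\Big\},\tag{S}$$

$$\sup\big\{-\lambda_0-\lambda^\top\gamma:\ \lambda\in\mathbb R^J_+,\ (\lambda_0,0,1,\lambda)\in\mathcal K_k^*\text{ for all }k\big\}.\tag{D}$$

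The reduction to one atom per piece is known [7, 14]. Theorem 2.6 turns it into an SDP with small blocks.

**Theorem 3.1 (Exact SDPs with logarithmic blocks).** *Suppose that all $g^k_\ell$ and $h_j$ are convex polynomials of degree at most $d$. Then (S) and (D) are SDPs with blocks of size at most $\max\{\nu,\kappa(d)\}$, where $\kappa(d)\le C\log d$. Moreover:*

1. *$\inf(\mathrm P)=\inf(\mathrm S)$, and one infimum is attained if and only if the other is.*
2. *For every minimizer of (S), the measure $\widehat\mu=\sum_{t_k>0}t_k\delta_{v^k/t_k}$ minimizes (P).*
3. *If $\Omega$ is compact and (P) is feasible, then $\min(\mathrm P)=\min(\mathrm S)=\sup(\mathrm D)$.*
4. *If $\inf(\mathrm P)$ is finite and $\mathbb E_\mu h<\gamma$ for some $\mu\in\mathcal P_\Omega$, then $\inf(\mathrm P)=\max(\mathrm D)$.*

*Proof.* **[Block size].** By Theorem 2.6, $\mathcal C_k=\{y:\exists\zeta,\ A_0+A(y,\zeta)\succeq0\}$, where $A$ is linear and the blocks have the stated size. Following the device of Netzer and Sinn (see [10, Proposition 1.6]), $\mathcal K_k$ is the projection onto $(t,y)$ of

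$$tA_0+A(y,\zeta)\succeq0,\qquad\begin{pmatrix}t&y_i\\y_i&\rho\end{pmatrix}\succeq0\ \text{ for all }i .$$

Passing to the dual cone does not increase block size [10, Proposition 1.7].

**[Exactness and recovery].** Let $\mu$ be feasible for (P). Partition $\Omega$ into Borel sets $\Omega_k$ on which $g=\max_\ell g^k_\ell$, and put

$$(t_k,v^k,z^k,u^k)=\int_{\Omega_k}(1,\omega,g(\omega),h(\omega))\,d\mu .$$

In finite dimension, the barycentre of a probability measure on a convex set lies in that set. So this point is feasible for (S), with value $\mathbb E_\mu g$.

Conversely, take a feasible point of (S). If $t_k=0$, its whole $k$-th vector vanishes. Hence $\mathbb E_{\widehat\mu}h\le\sum u^k\le\gamma$ and $\mathbb E_{\widehat\mu}g\le\sum z^k$. This proves statements 1 and 2.

**[Duality].** The conic constraints of (D) say precisely that $g+\lambda^\top h+\lambda_0\ge0$ on $\Omega$. Thus (D) is the Lagrangian dual of minimizing $z$ subject to $u\le\gamma$ over the convex set

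$$\{(z,u)=(\mathbb E_\mu g,\mathbb E_\mu h):\mu\in\mathcal P_\Omega\}.$$

This set is compact when $\Omega$ is, and the minimax theorem gives statement 3. Statement 4 is the multiplier theorem under Slater's condition. ∎

The hypotheses of the exactness theorem in [9] imply those of statements 3 and 4. In particular, its interior point condition implies strict feasibility.

## 4 Applications to Newsvendor and Revenue Maximization

The two univariate models in [9] extend to dependent random vectors.

**Newsvendor problems.** For an order $x\in\mathbb R^m_+$, the negative of the back-ordering cost is $\min_{I\subseteq\{1,\dots,m\}}\sum_{i\in I}(x_i-\omega_i)$. Take the unbounded support $\mathbb R^m_+$ and any joint moment bounds given by convex polynomials. Then (S) gives the worst-case expected cost exactly, with $2^m$ pieces and blocks of size $\kappa(d)$.

**Revenue maximization.** Suppose that customer $k$ offers $\min_\ell(-g^k_\ell(\omega))$ for a bundle $\omega$ in a box, and that the best offer is accepted. If the moment bounds are feasible, (S) has a minimizer. It yields an optimal supply distribution with at most one atom per customer.

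## 5 Conclusion and Outlook

Piecewise convex polynomial moment problems have exact SDP reformulations in which the polynomial data need only blocks of size $C\log d$, in every dimension.

This is an existence result. The proof gives no explicit bound on $N(m,d)$ and no efficient construction. We also do not know whether the block size must grow with $d$, or whether an absolute constant suffices.

## Appendix A. Local Models of Convex Polynomials

A convex polynomial that is affine on one line is affine, with the same slope, on all parallel lines. It is therefore an affine function plus a strictly convex polynomial in some independent linear forms. By Tarski's principle this also holds over real closed fields.

Call a polynomial *reduced* if its monomials have degrees between $2$ and $d$. Write $[G]$ for $G$ with its affine terms deleted. The first lemma is due to Schulz [12]; we include a proof.

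**Lemma A.1.** *Let $G$ be real, reduced and strictly convex. The sets $V_j=\{v:t^j\text{ divides }G(tv)\}$ are subspaces. Take any basis $(e_i)$ adapted to them, and let $d_i$ be the order of $G(te_i)$ at $0$. In these coordinates, $G$ is a model $q$ plus terms of weight greater than one.*

*Proof.* The $V_j$ are subspaces because $0\le2G(t(v+v'))\le G(2tv)+G(2tv')$. Each $d_i$ is even, since $G\ge0$. By convexity,

$$0\le G(\tau^W\xi)\le\frac1n\sum_iG(n\tau^{w_i}\xi_ie_i)\le C_\xi\tau\qquad(0<\tau\le1).$$

So $G$ has no terms of weight below one, and its weight-one part $q$ is convex and non-negative. The zeros of $q$ form a subspace invariant under $\tau^W$. A non-zero such subspace would contain a vector $v\ne0$ supported on the coordinates with one value $d_i=j$. Then $v\in V_{j+1}$, contrary to the choice of basis. ∎

The *type* of $G$ is $\sum_id_i=\sum_{j\ge1}\dim V_j$.

Fix a model $q$. A prime selects the coordinates of weight $\frac12$, and a double prime selects the others. The Hessian of $q$ in $\xi''$ is affine in $\xi'$ and positive semi-definite, so it is independent of $\xi'$. Bilinear terms in $\xi',\xi''$ have weight below one. Hence

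$$q=\tfrac12\xi'^\top H\xi'+q_1(\xi''),\qquad H\succ0 .$$

Let $\mathcal V$ be the space of vector fields $v(\xi)=a+M\xi$ with $M_{ij}=0$ unless $w_j<w_i$. Grade it by giving $a_i$ degree $w_i$ and $M_{ij}$ degree $w_i-w_j$. The map $\mathcal Lv=\nabla q^\top v$ sends degree $\theta$ to weight $1-\theta$.

This map is injective. Indeed, $M$ is nilpotent, so the trajectories of $v$ are polynomial curves. If $\mathcal Lv=0$, they lie in compact level sets of $q$ and must be constant.

Put $\mathcal T=\mathcal L\mathcal V$. This is a graded space with weights in $[\frac12,1)$, and its part of weight $\frac12$ consists of the linear forms in $\xi'$. Orthogonality below refers to the monomial basis.

**Lemma A.2 (Decrease of type).** *Let $F$ be real, reduced and convex, and equal to $q$ plus terms of weight below one. Suppose that $F\perp\mathcal T$, $\nabla'F(\bar\xi)=0$ and $(F,\bar\xi)\neq(q,0)$. Then $G=[F(\bar\xi+\cdot)]$ is strictly convex and has type less than $\sum d_i$.*

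*Proof.* Every translate of $F$ is $q$ plus terms of lower weight. On a line with direction $v$, it therefore has degree exactly $\max\{d_i:v_i\ne0\}$. So $G$ is strictly convex, and $E_j=\operatorname{span}\{e_i:d_i\le j\}$ meets $V_{j+1}(G)$ trivially. Summing dimensions shows that the type is at most $\sum d_i$.

Suppose equality holds. Then $\mathbb R^n=E_j\oplus V_{j+1}(G)$ for all $j$. Choose $Be_i\in V_{d_i}(G)\cap(e_i+E_{d_i-1})$. These vectors form an adapted basis, so $G\circ B$ has no terms of weight below one. It also equals $q$ plus terms of lower weight. Hence $G\circ B=q$.

Thus $F(\xi)=q(\xi+v(\xi))+\text{affine}$, where $\xi+v(\xi)=B^{-1}(\xi-\bar\xi)$ and $v\in\mathcal V$. The affine part contains no $\xi'$, because $\nabla'F(\bar\xi)=0$.

If $v\neq0$, let $v_\theta$ be its non-zero component of least degree. The part of $F$ of weight $1-\theta$ is then $\mathcal Lv_\theta\ne0$, contradicting $F\perp\mathcal T$. So $v=0$ and $(F,\bar\xi)=(q,0)$, which was excluded. ∎

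## Appendix B. Estimates for Tensors

Let $\mathbb K_0\subseteq\mathbb K$ be as in Proposition 2.5. An element of $\mathbb K$ is *bounded* if its absolute value is below some real number. It then has a standard part in $\mathbb R$, denoted by a bar, and is *infinitesimal* if that part is zero. In the remaining appendices, $c$, $C$ and $\varepsilon$ are positive reals that may depend on the data.

Work in $\mathbb K\otimes_{\mathbb K_0}\mathbb K$. Let $\mathcal B$ be the ring spanned by the tensors $a\otimes b$ with $a,b$ bounded. Let $\mathfrak n$ be the kernel of its standard part map $a\otimes b\mapsto\overline{ab}$.

For a *pair* $u=(u_L,u_R)\in\mathbb K^2$, identify $u_L$ with $u_L\otimes1$ and $u_R$ with $1\otimes u_R$, and put $\delta u=u_L-u_R$. Operations on pairs are carried out separately on each side.

Let $Q$ be the cone of sums of squares of tensors of rank at most $\kappa$. For tensors, $\theta\le\theta'$ means $\theta'-\theta\in Q$. Given $V\in Q$, write $\theta=O(V)$ if $\pm\theta\le CV$ for some $C$. Write $\theta=o(V)$ if this holds for every $C$.

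**Bounded factors.** If $b\in\mathcal B$ and $\bar b>0$, then $b$ is a sum of tensors $u\otimes v$ with $u,v>0$, so $bQ\subseteq Q$. This observation is from [10, Proposition 3.5]. It follows by applying, to infinitesimals $u,v$, the identity

$$2(\varepsilon^2+u\otimes v)=(\varepsilon+u)\otimes(\varepsilon+v)+(\varepsilon-u)\otimes(\varepsilon-v).$$

If $\pm\theta\le V$ and $|\bar b|<C$, expanding $(C\pm b)(V+\theta)+(C\mp b)(V-\theta)$ gives $\pm b\theta\le CV$. Thus $O(V)$ and $o(V)$ are $\mathcal B$-modules, and $\mathfrak n\,O(V)\subseteq o(V)$.

**First-order terms.** A *binomial* is a tensor of rank at most two. Since $\kappa\ge4$, binomials satisfy $\pm2ee'\le\varepsilon e^2+\varepsilon^{-1}e'^2$.

Let $E(V)$ be the $\mathcal B$-span of the binomials $e$ with $e^2=O(V)$. Let $E_0(V)$ be the $\mathcal B$-span of $\mathfrak nE(V)$ and the binomials with $e^2=o(V)$. Then

$$E(V)E(V)\subseteq O(V),\qquad E(V)E_0(V)\subseteq o(V).$$

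For $e\in E(V)$ and a binomial $u$, we have $\pm eu\le\varepsilon u^2+C_\varepsilon V$. Hence, for binomials $u_1,\dots,u_l\in\mathcal B$,

$$u_i\in E(V)+O(V)+\sum_j\mathfrak n\,u_j\ \text{ for all }i\quad\Longrightarrow\quad u_i\in E(V)\text{ for all }i.\tag{B.1}$$

To see this, multiply by $u_i$, sum over $i$, and absorb the small multiple of $\sum u_i^2$.

**Forms.** Let $\tau\ge0$ be an infinitesimal pair, $\rho=\sqrt\tau$ and $T=(\delta\rho)^2$. A *form of degree $\beta$* is a real combination of monomials $\tau_L^a\tau_R^{\beta-a}$ with rational $0\le a\le\beta$. We use three rules.

- **(F1)** For rational $0<b<1$, both $\Gamma_b=b\tau_L+(1-b)\tau_R-\tau_L^b\tau_R^{1-b}$ and $\delta(\tau^b)\delta(\tau^{1-b})$ are at least $cT$.
- **(F2)** A form with a double zero on the diagonal is $O(T)$ if $\beta=1$, and $o(T)$ if $\beta>1$.
- **(F3)** For $0<b<1$, $\tau_L^b\tau_R^{1-b}\le\varepsilon\tau_L+C_\varepsilon\tau_R$, and likewise with the sides exchanged. Every form is $O(\tau_L+\tau_R)$ if $\beta=1$, and $o(\tau_L+\tau_R)$ if $\beta>1$.

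To prove them, put $y=\tau^{1/l}$, where $l$ is an even common denominator. Each of $T$, $\Gamma_b$ and $\delta(\tau^b)\delta(\tau^{1-b})$ equals $(\delta y)^2$ times a homogeneous polynomial of degree $l-2$ in $y_L,y_R$ with all coefficients positive. Comparing coefficients gives (F1) and (F2), since surplus powers of $y_L,y_R$ lie in $\mathfrak n$. Applying $\Gamma_b\ge0$ to rescaled pairs gives (F3).

For $\tau>0$, put $\psi_b=\tau_L^b\tau_R^{1-b}-\tau_R-2b\rho_R\,\delta\rho$. By (F2),

$$\psi_b=O(T)\ \ (0\le b\le1),\qquad \tau_R^{b-1}\psi_b,\ \ \tau_L^{b-1}\psi_{1-b}=o(T)\ \ (b>1).\tag{B.2}$$

**Definition B.1 (Controlled pairs).** Let $G$ be a reduced convex polynomial over $\mathbb K$ with bounded coefficients. A reduced polynomial $\dot G$ is *tangent at $G$* if, for all bounded $\xi,u$, the number $(u^\top\nabla^2\dot G(\xi)u)^2$ is a bounded multiple of $u^\top\nabla^2G(\xi)u$.

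A pair $G$ of such convex polynomials is *$U$-controlled* if, coefficientwise,

$$\delta G=\sum_je_j\,(1\otimes\dot G_j)+O(U),$$

with $e_j\in E(U)$ and $\dot G_j$ tangent at $G_R$.

Tangents have bounded coefficients, by interpolation at real points. So (B.1) gives $\delta G_\alpha\in E(U)$ for every coefficient of a controlled pair. Tangency is preserved by bounded affine substitutions followed by deletion of affine terms.

The polynomial $G$ is tangent at itself. So is $[\nabla G^\top v]$ for every bounded affine field $v=a+M\xi$. Indeed, its second derivative in direction $u$ is

$$\varphi'(0)+2(Mu)^\top\nabla^2G(\xi)u,\qquad \varphi(t)=u^\top\nabla^2G(\xi+tv(\xi))u\ge0 .$$

Taylor's formula gives Glaeser's inequality $\varphi'(0)^2\le C\varphi(0)$, and Cauchy–Schwarz handles the other term.

From now on, $b=w^\top\alpha$ denotes the weight of the multi-index $\alpha$ under discussion.

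**Lemma B.2 (Rescaling).** *Let $G$ be $U$-controlled. Suppose that $|G_\alpha|\le C\tau^{1-b}$ on both sides whenever $b<1$.*

1. *For $b<1$, both $\tau_L^b\delta G_\alpha$ and $\tau_R^b\delta G_\alpha$ are $o(U+\tau_L+\tau_R)$, and $\delta(\tau^b)\delta G_\alpha=o(U+T)$.*
2. *If $\tau>0$, then $F=\tau^{-1}G(\tau^W\cdot)$ is $U'$-controlled, where $U'=(U+T)/\tau_R$.*

*Proof.* Let $w_0=\min w_i$, and first suppose $\tau_R>0$. If $\dot G$ is tangent at $G_R$, then

$$\dot F=\tau_R^{-1/2-w_0}\dot G(\tau_R^W\cdot)$$

is tangent at $F_R$. This follows by using the point $\tau_R^W\xi$ and the bounded direction $\tau_R^{W-w_0I}u$ in the definition. Both $\dot F$ and $\dot G$ have bounded coefficients, so

$$\delta G_\alpha\in\tau_R^{\beta}E(U)+O(U),\qquad \beta=\max\{0,\tfrac12+w_0-b\}.$$

If $\tau_R=0$, the same conclusion follows by using arbitrarily small positive scales in $\mathbb K$. Since $\beta+b>\frac12$, rules (F2) and (F3) prove statement 1.

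For statement 2, use $G_\alpha=\tau^{1-b}F_\alpha$ and (B.2) to obtain

$$\tau_R\,\delta F_\alpha=\tau_R^b\,\delta G_\alpha-2(1-b)\rho_R\,\delta\rho\,F_{\alpha,L}+O(T).$$

For $b>1$ this uses $F_{\alpha,L}=\tau_L^{b-1}G_{\alpha,L}$. Also,

$$\tau_R^b\,\delta G_\alpha=\rho_R\tau_R^{w_0}\sum_je_j\dot F_{j,\alpha}+O(U).$$

The tensors $e_j/\rho_R$ and $\delta\rho/\rho_R$ lie in $E(U')$. Hence $\delta F_\alpha\in E(U')$ by (B.1). After dividing by $\tau_R$, we may therefore replace $F_{\alpha,L}$ by $F_{\alpha,R}$ with error $O(U')$. The resulting polynomial

$$\sum_\alpha(1-b)F_{\alpha,R}\xi^\alpha=F_R-\nabla F_R^\top W\xi$$

is tangent at $F_R$, as required. ∎

## Appendix C. Proof of the Tensor Certificate

The next proposition is proved by recentring and rescaling until the two points separate or the type decreases.

**Proposition C.1.** *Let $G$ be a $U$-controlled pair whose sides have the same strictly convex standard part $\bar G$. Let $x$ be a pair of infinitesimal vectors and $p=\nabla G(x)$. For every $\varepsilon>0$ there is $c>0$ such that*

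$$D_{G_R}(x_L,x_R)+\varepsilon U\ge c\,|\delta p|^2 .$$

*Proof.* We use strong induction on the type of $\bar G$. Choose the real coordinates and the model $q$ of Lemma A.1.

**[Recentring].** On each side we seek an infinitesimal field $v=a+M\xi$ in $\mathcal V\otimes\mathbb K$ such that

$$G(\xi+v(\xi))-p'^\top\xi'\ \perp\ \mathcal T .\tag{C.1}$$

These are real polynomial equations in $(v,G,p')$, and they hold at $(0,\bar G,0)$. Their derivative in $v$ there is triangular with respect to the grading, with invertible diagonal part $\mathcal L:\mathcal V\to\mathcal T$. The semi-algebraic implicit function theorem provides $v$. Put

$$B=I+M,\quad\hat G=[G(a+B\,\cdot)],\quad\hat x=B^{-1}(x-a),\quad\hat p=\nabla\hat G(\hat x)=B^\top(p-\nabla G(a)).$$

The columns of $M$ of weight $\frac12$ vanish. So (C.1) gives $\nabla'G(a)=p'$, $\hat p'=0$ and $\hat G\perp\mathcal T$.

Let $\hat U=U+|\delta p'|^2$. Subtract equations (C.1) on the two sides and invert their real Jacobian. By (B.1), the entries of $\delta a$ and $\delta M$ lie in $E(\hat U)$.

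Now expand $\delta\hat G$ about the right-hand data. The term linear in $\delta G$ is $[(\delta G)(a_R+B_R\,\cdot)]$. Each derivative with respect to $a$ or $M$ has the form $[\nabla\hat G_R^\top v_1]$ with $v_1$ bounded and affine, so it is tangent. All higher terms are $O(\hat U)$. Thus $\hat G$ is $\hat U$-controlled.

We have $x_L=a_R+B_R(\hat x_L+\theta)$ with $\theta=B_R^{-1}(\delta a+\delta M\,\hat x_L)$. Modulo $E_0(\hat U)$,

$$\theta\equiv\delta a,\qquad \delta p'\equiv H\delta a',\qquad\nabla\hat G_R(\hat x_L)-\hat p_R\equiv\delta\hat p .$$

The only non-zero block of $\nabla^2\bar G(0)$ is $H$. Taylor expansion in $\theta$ therefore gives

$$D_{G_R}(x_L,x_R)=D_{\hat G_R}(\hat x_L,\hat x_R)+\delta\hat p^\top\theta+\tfrac12\delta p'^\top H^{-1}\delta p'+o(\hat U).$$

It suffices to find $V\ge\hat U$ such that

$$\delta\hat p_i\in E_0(V)\ \text{ for all }i,\qquad \forall\varepsilon\ \exists c:\ D_{\hat G_R}(\hat x_L,\hat x_R)+\varepsilon\hat U\ge cV.\tag{C.2}$$

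Indeed, the cross term is then $o(V)$. Also $|\delta p|^2=O(V)$, because $p=B^{-\top}\hat p+\nabla G(a)$. We drop the hats and write $D=D_{G_R}(x_L,x_R)$.

**[Choosing the scales].** On each side let $\sigma=\max_{b<1}|G_\alpha|^{1/(1-b)}$, with an empty maximum equal to zero.

- The side is *free* if $q(x)>0$ and $\sigma/q(x)$ is infinitesimal. Then put $\tau=q(x)$.
- Otherwise it is *pinned*, and we put $\tau=\sigma$.

If $\tau>0$, let $\xi=\tau^{-W}x$ and $F=\tau^{-1}G(\tau^W\cdot)$. If $\tau=0$, then $x=0$; let $\xi=0$ and let $F$ be the weight-one part of $G$. In both cases $\xi$, $F$ and $\pi=\nabla F(\xi)$ are bounded, and $p_i=\tau^{1-w_i}\pi_i$. Furthermore,

$$D=\sum_\alpha\tau_L^bG_{\alpha,R}\xi_L^\alpha-\sum_i\tau_L^{w_i}\tau_R^{1-w_i}\xi_{i,L}\pi_{i,R}+\tau_R\big(\pi_R^\top\xi_R-F_R(\xi_R)\big).\tag{C.3}$$

Put $V_0=U+\tau_L+\tau_R$. By (F3), $D=\Phi+o(V_0)$, where $\Phi$ is the value at $(\tau_L,\tau_R)$ of the degree-one form

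$$(s,t)\longmapsto t\,D_{\bar F_R}\big((s/t)^W\bar\xi_L,\bar\xi_R\big).$$

Since $p'=0$, all $\delta p_i$ lie in $E_0(V_0)$.

**[Cases in which $V=V_0$ suffices].**

*One side is pinned, and the other is free or has $\tau=0$.* We claim that each pinned scale is $o(V_0)$. For a positive pinned scale, choose $\alpha$ with $b<1$ and $|F_\alpha|=1$ on that side. On the other side $F_\alpha$ is infinitesimal, so Lemma B.2(1) proves the claim.

If both sides are pinned, then $D=o(V_0)$ and $V_0=O(U)$. Otherwise (F3) shows that $D$ equals a constant times the free scale, up to $o(V_0)$. This constant is $q(\bar\xi_L)>0$ or $D_q(0,\bar\xi_R)>0$. In each case (C.2) holds.

*Both sides are pinned and $\tau>0$.* All coefficients of $F$ of weight below one have modulus at most one, with equality for some coefficient on each side. Apply Lemma B.2(1) to these two coefficients, of weights $b_1$ and $b_2$. It gives

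$$\Gamma_{b_1}+(1-b_1)\delta\tau\le o(V_0),\qquad\Gamma_{1-b_2}-(1-b_2)\delta\tau\le o(V_0).$$

A positive combination and (F1) yield $T=o(V_0)$, and the two inequalities also yield $\delta\tau=o(V_0)$. Every degree-one monomial is therefore $\tau_R+o(V_0)$. Consequently,

$$D=D_{\bar F_R}(\bar\xi_L,\bar\xi_R)\,\tau_R+o(V_0),\qquad(\bar F_{\alpha,L}-\bar F_{\alpha,R})\,\tau_R=o(V_0)\quad(b<1).$$

If $\bar F_L\ne\bar F_R$, both scales are $o(V_0)$, and (C.2) holds as before. If $\bar\xi_L\ne\bar\xi_R$, it holds because $\bar F_R$ is strictly convex, by the degree computation in Lemma A.2.

*Both sides are free and $\bar\xi_L\ne\bar\xi_R$.* Here $\bar F=q$ and $q(\bar\xi)=1$ on both sides. Proposition 2.4, with $\lambda=\tau_L/\tau_R$, gives $\Phi\ge c(\tau_L+\tau_R)$. Again (C.2) holds.

**[The remaining case].** Now $\tau>0$, the sides are both pinned or both free, and they have the same standard parts $\bar F$ and $\bar\xi$. We adjust the scales by factors with standard part one. This leaves $\bar F$ and $\bar\xi$ unchanged. Write $\tilde\pi=\pi-\nabla F(\bar\xi)$.

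If the sides are pinned, choose $\alpha$ with $b<1$ and $|\bar F_\alpha|=1$, and take $\tau=|G_\alpha|^{1/(1-b)}$. Then $\delta G_\alpha=\pm\delta(\tau^{1-b})$. Lemma B.2(1) and (F1) give $T=o(U+T)$, hence $T=o(U)$. Also $\Phi=O(T)$ by (F2).

If the sides are free, replacing $\tau$ by $\tau/t$ turns $\tilde\pi^\top W\bar\xi$ into a continuous semi-algebraic function of $t$. Its standard part is

$$\big(\nabla q(\bar t^{\,W}\bar\xi)-\nabla q(\bar\xi)\big)^\top W\bar\xi ,$$

which has a simple zero at $\bar t=1$ by (2.1). By the intermediate value theorem, we can arrange $\tilde\pi^\top W\bar\xi=0$ on both sides. Proposition 2.4 gives $\Phi\ge cT$.

In either case, for each $\varepsilon$ there is $c_1>0$ with

$$\Phi+\varepsilon U\ge2c_1(U+T).\tag{C.4}$$

Put $V=U+T+\tau_R|\delta\tilde\pi|^2$. By Lemma B.2(2), $\rho_R\delta F_\alpha\in E(V)$, and hence $\rho_R\delta\pi_i\in E(V)$. For $w_i<\frac12$, rule (F2) then gives

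$$\delta p_i=\tau_R^{1-w_i}\delta\pi_i+\delta(\tau^{1-w_i})\pi_{i,L}\in E_0(V).$$

The other components of $p$ vanish. This is the first part of (C.2).

Let $Z=(\nabla F_R(\xi_L)-\pi_R)^\top W\xi_L$. Equation (C.3) can be rewritten as

$$D=\tau_RD_{F_R}(\xi_L,\xi_R)+2\rho_R\,\delta\rho\,Z+\sum_\alpha\psi_bF_{\alpha,R}\xi_L^\alpha-\sum_i\psi_{w_i}\xi_{i,L}\pi_{i,R}.$$

For the real data $(\bar F,\bar\xi)$, the first two terms of this identity vanish and its left side is $\Phi$. By (B.2), the last two sums therefore equal $\Phi+o(T)$. Moreover,

$$\nabla F_R(\xi_L)-\pi_R=\delta\tilde\pi+\nabla(\delta F)(\bar\xi)-\nabla(\delta F)(\xi_L),$$

so $\rho_RZ\in\rho_R\,\delta\tilde\pi^\top W\bar\xi+E_0(V)$. In the free case the first term is zero. In the pinned case $\delta\rho\in E_0(V)$. Thus

$$D=\tau_RD_{F_R}(\xi_L,\xi_R)+\Phi+o(V).\tag{C.5}$$

The recentring gives $\bar F\perp\mathcal T$ and $\nabla'\bar F(\bar\xi)=0$. The choice of scale gives $(\bar F,\bar\xi)\ne(q,0)$. By Lemmas A.2 and B.2, the pair $[F(\bar\xi+\cdot)]$ has a strictly convex standard part of smaller type and is $(U+T)/\tau_R$-controlled. The induction hypothesis at $\xi-\bar\xi$ gives

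$$\tau_RD_{F_R}(\xi_L,\xi_R)+c_1(U+T)\ge c_2\,\tau_R|\delta\tilde\pi|^2 .$$

Together with (C.4) and (C.5), this proves (C.2). ∎

*Proof of Proposition 2.5.* Affine substitutions over $\mathbb K_0$ commute with tensor evaluation, and affine summands do not affect $D_f$. The affine case is trivial. By Appendix A, we may therefore assume that $f$ is reduced and strictly convex in $n\ge1$ variables, and that $x,y$ are bounded by an element of $\mathbb K_0$.

Multiply $f$ by a positive element of $\mathbb K_0$ so that $x$ and $y$ lie in the convex body $\{f\le1\}$. John's theorem transfers to $\mathbb K_0$. It gives affine coordinates in which this body lies between the centred balls of radii $1$ and $n$.

Now $x$ and $y$ are bounded, and so are the coefficients of $f$, by interpolation. The standard part $\bar f$ is non-negative, has a zero, and is at least $1$ outside the larger ball. It is therefore strictly convex.

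If $\bar x\ne\bar y$, then $D_f(x\otimes1,1\otimes y)$ lies in $\mathcal B$ and has positive standard part. Hence it belongs to $Q$.

If $\bar x=\bar y$, take $G_L=G_R=[f(\bar x+\cdot)]$. Its coefficients lie in $\mathbb K_0$, so $\delta G=0$. Proposition C.1, with $U=0$ and the pair $(x-\bar x,\,y-\bar x)$, completes the proof. ∎
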